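# Separating Barcodes by Max-Plus Polynomials of Linear Degree Takes Quadratically Many Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the least number of symmetric max-plus polynomials of degree $O(n)$ that separate all barcodes with $n$ bars has order exactly $n^2$. Within this class, the $n(n+3)/2$ tropical coordinates of Monod, Kališnik, Patiño-Galindo and Crawford therefore have optimal order as a statistic that is sufficient for all probability measures. Among polynomials built from the same three exponent rows, $n(n+3)/2$ is the exact minimum. More generally, for fixed $r\ge2$, separating all multisets of $n$ points in $\mathbb R^r$ takes order $n^r$ symmetric max-plus polynomials of degree $O(n)$. The previous lower bound was linear in $n$. We also prove, non-constructively, that both restrictions matter. For barcodes, $10n$ polynomials of degree at most $32n^4$ suffice, and so do $O(n\log n)$ functions with exponents at most $4$ if minima are allowed along with maxima.

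## 1. Introduction

In this paper, we determine how many max-plus polynomials of linear degree it takes to describe a persistence barcode without losing information. The answer is quadratic in the number of bars, although a barcode with $n$ bars has only $2n$ real parameters.

Symmetric max-plus polynomials were studied by Carlsson and Kališnik Verovšek (2016), and Kališnik (2019) turned them into stable coordinates on barcode space. The elementary polynomials used there form a family of cubic size. Monod et al. (2017) proved that $n(n+3)/2$ of them, of degree at most $2n$, already separate barcodes, and deduced statistical sufficiency. Kubo (2019) gave a family of the same size. Kubo (2026a) extended it to multisets of $n$ points in $\mathbb R^r$, where $\binom{n+r}{r}-1$ "basic" polynomials of degree at most $n$ separate. Derksen (2025) constructed larger separating families for arbitrary permutation groups.

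Much smaller families exist in neighboring settings. In ordinary algebra, $2n$ real polynomials of degree at most $n$ separate barcodes: take the coefficients of the complex polynomial whose roots are the bars (cf. Di Fabio and Ferri, 2015). Cahill et al. (2022) showed that $2rn$ max filters with generic real templates separate multisets in $\mathbb R^r$. Kubo (2026b) deduced that $2rn+1$ max-plus polynomials suffice, with no control on their degree. One might therefore expect the quadratic count to be an artifact of the construction.

Little is known in the other direction. Kubo (2026a) showed that two particular subfamilies of the basic polynomials fail to separate. Kubo (2026b) gave the lower bound $rn$, by invariance of domain, and raised two questions. How small can a separating subfamily of the basic polynomials be? And can a separating family have both linear size and polynomial degree? Obstructions are also known for specific architectures, such as sorted projections (Dym et al., 2025) and piecewise linear pooling (Reshef and Dym, 2025). We know of no earlier superlinear lower bound for general max-plus polynomials of linear degree.

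Our main contribution is such a bound, of the optimal order. For fixed $r\ge 2$ and $q\ge1$, every separating family of symmetric max-plus polynomials of degree at most $qn$ has $\Omega(n^r)$ members (Theorem 10). The polynomials may have arbitrary coefficients and any number of monomials, and the points may be confined to an arbitrarily small open set. This settles the order of magnitude in Kubo's first question for fixed $r$, and Proposition 6 settles it exactly for $r=2$. Theorem 13 answers the second question affirmatively for every permutation group, by a probabilistic construction. Our lower bounds concern the separation of *all* barcodes; they do not apply to separation outside a set of measure zero.

The paper is organized as follows. Section 2 describes the local structure of symmetric max-plus polynomials and proves the exact bound for the rows used by Monod et al. (2017). Section 3 proves the general lower bound and its consequence for sufficiency. Section 4 gives smaller families that become available when the hypotheses are relaxed. Section 5 discusses what remains open.

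## 2. Barcodes and symmetric max-plus polynomials

### 2.1 Coordinates on barcode space

**Barcodes.** A bar is a pair $(x,d)$ consisting of a birth time and a length. For $m>0$, the space $\mathcal B^m_{\le n}$ consists of the multisets of at most $n$ bars with $d>0$ and $0\le x\le md$. It contains every multiset of $n$ points of the open cone $\{0<x<md\}$. We work more generally with multisets of $n$ points of a nonempty open set $\Omega\subseteq\mathbb R^r$. We write $\mathbb N=\{0,1,\dots\}$ and $\mathbf 1$ for an all-ones vector, and inequalities between vectors are coordinatewise.

**Definition 1.** A *max-plus polynomial* in $p_1,\dots,p_n\in\mathbb R^r$ is the maximum of finitely many *monomials*
$$c+\langle a_1,p_1\rangle+\dots+\langle a_n,p_n\rangle,\qquad c\in\mathbb R,\quad a_i\in\mathbb N^r .$$
The vectors $a_i$ are the *rows* of the monomial, and its *degree* is the sum of all their entries. A polynomial has *degree at most $\delta$*, or has *rows in $A$*, if it can be written using only monomials with that property. It is *symmetric* if it is invariant under permutations of the points. A family of symmetric polynomials *separates on $\Omega$* if its values determine every multiset of $n$ points of $\Omega$.

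**Orbits of monomials.** Let $A\subset\mathbb N^r$ be finite. For $z\in\mathbb R^A$, put
$$|z|=\sum_{a\in A}z(a),\qquad \sigma(z)=\sum_{a\in A}z(a)\,a,$$
and let $e_a\in\mathbb N^A$ be the unit vector at $a$. For $z\in\mathbb N^A$ with $|z|=n$, let $M_z$ be the maximum of $\sum_i\langle a_i,p_i\rangle$ over all lists $(a_1,\dots,a_n)$ in which each $a$ occurs $z(a)$ times. Symmetrizing an expression shows that every symmetric polynomial with rows in $A$ has the form
$$f=\max_{z\in S}\,(c_z+M_z)\tag{1}$$
for a finite set $S$.

The coordinates of Monod et al. (2017) are the nonconstant $M_z$ for
$$A_0=\{(0,0),(0,1),(1,1)\}.$$
We write $E_{i,j}$ for the one with $i$ rows $(0,1)$ and $j$ rows $(1,1)$. Those authors replace $x$ by $\min(x,md)$, which changes nothing on $\mathcal B^m_{\le n}$. The *basic polynomials* are the nonconstant $M_z$ whose rows are zero or unit vectors of $\mathbb R^r$.

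**Theorem 2** (Monod et al., 2017; Kubo, 2019, 2026a). *The $n(n+3)/2$ polynomials $E_{i,j}$ with $1\le i+j\le n$ separate on $\mathbb R^2$. The $\binom{n+r}{r}-1$ basic polynomials, which have degree at most $n$, separate on $\mathbb R^r$.*

For $r=2$, the two families differ by the substitution $(x,d)\mapsto(x+d,d)$.

### 2.2 Local structure

**Stocks.** Near a configuration of coincident points, a symmetric polynomial is described by a combinatorial object.

**Definition 3.** A *stock* of size $T$ over $A$ is a nonempty set $Z\subset\mathbb N^A$ whose members all have $|z|=T$ and all have the same value of $\sigma(z)$. We put $M_Z=\max_{z\in Z}M_z$. The *support* of $Z$ is the set of rows $a$ with $z(a)>0$ for some $z\in Z$. Its convex hull is the *polytope* of $Z$. The stock is *flat* if its support lies in an affine hyperplane of $\mathbb R^r$.

Call $u\in\mathbb R^r$ *generic* if $a\mapsto\langle a,u\rangle$ is injective on $A$. Let $u$ be generic, let $T\geq 1$, and let $a$ maximize $\langle a,u\rangle$ on the support of $Z$. We say that $u$ *removes* $a$, and we set
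$$Z/u=\{z-e_a:\ z\in Z,\ z(a)>0\}.$$
This is a stock of size $T-1$, and its support is contained in that of $Z$. For a word $\omega=u_1\cdots u_t$ of generic vectors with $t\le T$, we define $Z/\omega$ by applying the letters from left to right.

We say that $f_1,\dots,f_N$ *reduce in $\Omega$* to stocks $Z_1,\dots,Z_N$ of size $T$ if there are $X_0\in\Omega^{n-T}$, $p\in\Omega$ and constants $c_i$ such that
$$f_i(X_0,\,p+Y)=c_i+M_{Z_i}(Y)\tag{2}$$
for all $i$ and all $Y\in(\mathbb R^r)^T$ near $0$. Here $p$ is added to each point of $Y$.

**Lemma 4.** *Let $f_1,\dots,f_N$ be symmetric max-plus polynomials in $n$ points.*

*(a) If they have rows in $A$, they reduce in $\Omega$ to stocks of size $n$ over $A$.*

*(b) If they have degree at most $qn$, where $q$ is a positive integer, and $1\le T\le n/2$, they reduce in $\Omega$ to stocks of size $T$ over $\{0,\dots,2q\}^r$.*

*(c) If they reduce in $\Omega$ to $Z_1,\dots,Z_N$, they also reduce in $\Omega$ to $Z_1/\omega,\dots,Z_N/\omega$, for every word $\omega$ of generic vectors shorter than the size of the stocks.*

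*Proof.* (a) Write each $f_i$ in the form (1). At $(p,\dots,p)$, the term indexed by $z$ has the value $c_z+\langle\sigma(z),p\rangle$. Choose $p\in\Omega$ at which any two of these affine functions that are not identical take different values. The terms of $f_i$ that are maximal at $(p,\dots,p)$ then share $c_z$ and $\sigma(z)$, so they form a stock. By continuity, the other terms play no role nearby. Finally, $M_z(p+Y)=\langle\sigma(z),p\rangle+M_z(Y)$.

(b) Choose $p_0$ and $\epsilon>0$ such that $p_0$ and $p_0+\epsilon\mathbf 1$ lie in $\Omega$. Let $X_0$ consist of $n-T$ copies of $p_0+\epsilon\mathbf 1$. Write $f_i$ using a permutation-invariant set of monomials of degree at most $qn$, and consider one that is maximal at $(X_0,p_0,\dots,p_0)$.

Since $n-T\ge n/2$, one of its first $n-T$ rows has entry sum at most $2q$. If one of its last $T$ rows had a larger entry sum, exchanging the two rows would increase the value. Hence the last $T$ rows lie in $\{0,\dots,2q\}^r$. The set of maximal monomials is invariant under permutations of these rows. So $f_i(X_0,\cdot)$ agrees near $(p_0,\dots,p_0)$ with a symmetric polynomial in $T$ points with rows in $\{0,\dots,2q\}^r$. Apply (a) in a small neighborhood of $p_0$.

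(c) It suffices to treat one letter $u$. For $\lambda>0$, sorting the monomials by their first row gives
$$M_Z(\lambda u,Y)=\max_a\Big(\lambda\langle a,u\rangle+\max_{z\in Z,\ z(a)>0}M_{z-e_a}(Y)\Big),$$
where $a$ runs over the support of $Z$. At $Y=0$, the outer maximum is attained only by the row that $u$ removes. Thus $M_Z(\lambda u,Y)-M_{Z/u}(Y)$ is constant for $Y$ near $0$. Choose $\lambda$ so small that $p+\lambda u\in\Omega$ and (2) holds near $(\lambda u,0,\dots,0)$. Then append $p+\lambda u$ to $X_0$. ∎

**Configurations with equal projections.** Flat stocks cannot distinguish the standard non-uniqueness configurations of discrete tomography. Such configurations were used for related purposes by Dym et al. (2025) and Kubo (2026a).

**Lemma 5.** *Suppose that the support of $Z$ lies in an affine hyperplane with normal $\nu$. Let $Y=(p_i)$ and $Y'=(p_i')$ have the same sum, and suppose that after reordering, each $p_i'-p_i$ is a multiple of $\nu$. Then $M_Z(\epsilon Y)=M_Z(\epsilon Y')$ for all $\epsilon>0$.*

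*Proof.* Write $p_i'=p_i+t_i\nu$, so that $\sum_i t_i=0$. The product $\langle a,\nu\rangle$ has a constant value $\gamma$ on the support. Every monomial of $M_Z$ therefore changes by $\epsilon\gamma\sum_i t_i=0$. ∎

### 2.3 The exact count for three rows

**Example.** The barcodes $\{(3,3),(2,2),(1,4)\}$ and $\{(1,3),(2,4),(3,2)\}$ have the same births, the same lengths and the same deaths. Eight of their nine coordinates agree. The remaining one, $E_{1,1}$, equals $10$ on the first and $9$ on the second.

Adding suitable common bars moves this discrepancy to any other $E_{i,j}$ with $i,j\ge1$ and $i+j<n$. This is the idea behind the next result.

**Proposition 6.** *For every $n\ge1$ and every nonempty open $\Omega\subseteq\mathbb R^2$, the least number of symmetric max-plus polynomials with rows in $A_0$ that separate on $\Omega$ is $n(n+3)/2$.*

*Proof.* The upper bound is Theorem 2. Suppose we are given fewer polynomials. By Lemma 4(a) they reduce to stocks of size $n$. Since $A_0$ is affinely independent, each stock is a single vector. There are $n(n+3)/2$ vectors $z\in\mathbb N^{A_0}$ with $|z|=n$ and $z\ne ne_{(0,0)}$, so some such $z$ is not among the stocks. Let $S$ be its support and $1_S$ the indicator vector of $S$.

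For each $a\in S$, choose a generic $u_a$ whose maximum on $A_0$ is at $a$. Let $\omega$ contain $z(a)-1$ copies of each $u_a$. If $w\ne z$ and $|w|=n$, we claim that $\{w\}/\omega$, which has size $|S|$, omits some row of $S$.

- If $w\ge z-1_S$, every letter $u_a$ removes $a$. What remains is $w-z+1_S$, which has size $|S|$ and differs from $1_S$.
- Otherwise $w(a)<z(a)-1$ for some $a\in S$. Each letter $u_a$ removes $a$ as long as a copy is left, so no copy remains.

By Lemma 4(c), it now suffices to find distinct multisets $Y,Y'$ of $|S|$ points such that $M_{w'}(Y)=M_{w'}(Y')$ whenever $|w'|=|S|$ and $w'$ omits a row of $S$. Scaling them down and substituting in (2) then gives two multisets that are not separated.

- If $|S|=3$, take $Y=\{(1,0),(0,-1),(-1,1)\}$ and $Y'=-Y$. Both have sum $0$, and each of $x$, $d$ and $x+d$ takes the values $-1,0,1$ on both. So Lemma 5 applies to all three lines spanned by $A_0$.
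- If $|S|=2$, let $\nu,\nu'$ be normals to the two lines spanned by $A_0\setminus\{a\}$ for $a\in S$. Take $Y=\{0,\nu+\nu'\}$ and $Y'=\{\nu,\nu'\}$, and apply Lemma 5.
- If $S=\{a\}$, then $a\ne(0,0)$. Take $Y=\{0\}$ and $Y'=\{\nu\}$, where $\nu\neq0$ is orthogonal to the other nonzero row of $A_0$. ∎

## 3. A lower bound for tropical sufficient statistics

With more than $r+1$ possible rows, a stock can have many members. Its polytope can also shrink many times without becoming flat, so the polynomial can adapt to the points that we add. We overcome this with a random word that is unpredictable at every scale. It flattens any given stock of size $T$, except with probability $O(T^{-r})$. Hence one word flattens $o(T^r)$ stocks simultaneously.

Throughout this section, $r\ge2$ and $q\ge1$ are integers, and
$$b=2q,\qquad A=\{0,\dots,b\}^r,\qquad \alpha=|A|.$$

### 3.1 Flattening a stock with a random word

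**Directions.** Let $\mathcal U$ contain one vector from each chamber of the arrangement of hyperplanes $(a-a')^\perp$, for distinct $a,a'\in A$. These vectors are generic, and their number $D$ is at most $(\alpha^2+1)^r$. Perturbing the gradient of an affine function $\ell$ into a chamber shows that some $u\in\mathcal U$ *refines* $\ell$, meaning that
$$\ell(a)>\ell(a')\ \Longrightarrow\ \langle a,u\rangle>\langle a',u\rangle\qquad(a,a'\in A).$$
In particular, if $P$ is a polytope with vertices in $A$, each vertex is the maximizer on $P$ of some $u\in\mathcal U$.

**The random word.** Let $k$ be a positive multiple of $2D$, and put $T_j=2^jk$. For $j\ge1$, *round $j$* is the following random word of length $T_j/2$. Choose $\xi$ uniformly among the vectors in $\mathbb N^{\mathcal U}$ with sum $T_j/4$. Then list each $u\in\mathcal U$ exactly $T_j/(4D)+\xi(u)$ times, in a fixed order.

Let $\omega_J$ consist of independent rounds $J,J-1,\dots,1$, in that order; $\omega_0$ is empty. This word takes a stock of size $T_J$ to one of size $k$, and the size is $T_j$ when round $j$ begins.

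Let $P$ be a polytope with vertex set $V\subseteq A$, and put $v=|V|$. The *tally* $y_t\in\mathbb N^V$ counts, for each vertex, how many of the first $t$ letters of $\omega_J$ attain their maximum on $P$ at that vertex.

**Lemma 7.** *Let $J\ge1$ and $T_J/2\le t\le T_J-k$. For every $y\in\mathbb N^V$,*
$$\mathbb P(y_t=y)\le(4D/T_J)^{v-1}.$$

*Proof.* Partition $\mathcal U$ into $v$ nonempty classes according to the maximizing vertex. Condition on all rounds except round $J$. The event $y_t=y$ then prescribes the sum of $\xi$ over each class, where $\xi$ belongs to round $J$.

Order $\mathcal U$ class by class, and encode $\xi$ by stars and bars. The bars form a uniformly random $(D-1)$-subset of $T_J/4+D-1$ positions. The class sums determine the positions of the $v-1$ bars between consecutive classes. The probability that $v-1$ given positions are all bars is at most $(4D/T_J)^{v-1}$. ∎

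**Leaving a down-set.** The polytope of a stock first shrinks when the tally leaves a certain down-set. The next lemma bounds a weighted count of the places where this can happen. It is a packing argument in the spirit of Kraft's inequality and Whitney decompositions. It handles all scales at once, which avoids a loss of logarithmic factors.

**Lemma 8.** *Let $V\subset\mathbb R^r$ be an affinely spanning set of $v$ points. Let $\mathcal I\subseteq\mathbb N^V$ be a down-set, $n$ a positive integer, $\beta\in\mathbb R^r$ and $0<\eta\le1$. Put*
$$L=\{w\in\mathbb R^V:\ |w|=n,\ \sigma(w)=\beta\},\qquad T(y)=n-|y|.$$
*Let $\mathcal E$ be the set of $y\in\mathbb N^V\setminus\mathcal I$ with $T(y)\ge1$ such that*

*(i) $y-e_a\in\mathcal I$ for some $a\in V$, and*

*(ii) some $w\in L$ satisfies $w\ge y+2\eta T(y)\mathbf 1$.*

*Then*
$$\sum_{y\in\mathcal E}T(y)^{-r}\le v\,(4/\eta^2)^{v-1}\,n^{v-1-r}.$$

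*Proof.* The affine space $L$ has dimension $\kappa=v-1-r$. Normalize Lebesgue measure on $L$ so that a sup-norm ball of radius $t$ in $L$ has measure $t^\kappa$. If $\kappa=0$, use counting measure. For $y\in\mathcal E$, let
$$B(y)=\{w\in L:\ w\ge y+\eta T(y)\mathbf 1\}.$$
By (ii), $B(y)$ has measure at least $(\eta T(y))^\kappa$. All these sets lie in $L\cap[0,n]^V$, which has measure at most $n^\kappa$.

Fix $w\in L$, and suppose that $\mathcal E_w=\{y\in\mathcal E:w\in B(y)\}$ is nonempty. Choose $y\in\mathcal E_w$ for which $T=T(y)$ is largest. Let $y'\in\mathcal E_w$ and $T'=T(y')$. The vector $w-y'$ is nonnegative with sum $T'$, so
$$w-T'\mathbf 1\le y'\le w.\tag{3}$$
Choose $a$ with $y'-e_a\in\mathcal I$. If $T'+1\le\eta T$, then
$$y'-e_a\ \ge\ w-\eta T\mathbf 1\ \ge\ y.$$
This is impossible, because $\mathcal I$ is a down-set and $y\notin\mathcal I$. Hence $T'\ge\eta T/2$.

By (3), each coordinate takes at most $T+1\le2T$ values on $\mathcal E_w$. A line parallel to $e_a$ contains at most one $y'$ with $y'-e_a\in\mathcal I$ and $y'\notin\mathcal I$. So $|\mathcal E_w|\le v(2T)^{v-1}$, and
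$$\sum_{y'\in\mathcal E_w}T(y')^{-(v-1)}\le v(4/\eta)^{v-1}.$$
Integrating over $w\in L\cap[0,n]^V$ gives
$$\eta^\kappa\sum_{y\in\mathcal E}T(y)^{-r}\le v(4/\eta)^{v-1}n^\kappa .$$
Since $\kappa\le v-1$, the lemma follows. ∎

We now fix the constants
$$H=r!\,b^r,\qquad \eta=\frac1{16DH\alpha},\qquad K=2^r+(3b)^r(4D)^\alpha+2^r\alpha\,(16D/\eta^2)^\alpha .$$

**Proposition 9.** *For every $J\ge0$ and every stock $Z$ of size $T_J$ over $A$,*
$$\mathbb P(Z/\omega_J\text{ is not flat})\le K^\alpha\,2^{-rJ}.$$

*Proof.* Say that $Z$ *survives* if $Z/\omega_J$ is not flat. We prove the following by induction on $\rho$, for all $J$ simultaneously: if the polytope $P$ of $Z$ contains at most $\rho$ points of $A$, then $Z$ survives with probability at most $K^\rho2^{-rJ}$. The case $\rho=\alpha$ is the proposition.

A flat stock remains flat, which settles $\rho\le r$. For $\rho>r$, we may assume that $P$ has dimension $r$. We may also assume that $J\ge2$, since $K\ge2^r$. In this proof write $n=T_J$, so that $2^{-J}=k/n$. Let $V$ be the vertex set of $P$, let $v=|V|$, and let $\beta$ be the common value of $\sigma$ on $Z$.

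Regard $\mathbb N^V$ as a subset of $\mathbb N^A$, and define the down-set
$$\mathcal I=\{y\in\mathbb N^V:\ \text{for each }a\in V\text{ there is }z\in Z\text{ with }z\ge y+e_a\}.$$
It contains $y_0=0$. While the polytope of the current stock is $P$, each letter removes its maximizing vertex of $P$. By induction on $t$, if $y_0,\dots,y_{t-1}\in\mathcal I$, then the stock after $t$ letters is
$$Z-y_t=\{z-y_t:\ z\in Z,\ z\ge y_t\},$$
and its polytope is $P$ exactly when $y_t\in\mathcal I$.

Call the first tally $y$ outside $\mathcal I$, if there is one, the *exit point*. The stock at that moment has size $T(y)=n-|y|$. From then on, the polytope misses a vertex of $P$, so it contains at most $\rho-1$ points of $A$. We distinguish three cases.

*Case 1: the exit point has $T(y)\ge n/2$.* The exit occurs during round $J$. Condition on that round and apply the induction hypothesis to $\omega_{J-1}$. The probability of this case together with survival is at most
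$$2^rK^{\rho-1}2^{-rJ}.\tag{4}$$

*Case 2: there is no exit point with $T(y)\ge2k$.* Then $y=y_{n-2k}$ lies in $\mathcal I$, so $y\le z$ for some $z\in Z$. Hence
$$\beta-\sigma(y)=\sigma(z-y)\in\{0,\dots,2kb\}^r .$$
Given $\sigma(y)$ and $|y|$, the vector $y$ is determined by its coordinates outside a fixed set of $r+1$ affinely independent vertices. So there are at most $(3kb)^rn^{v-1-r}$ possibilities for $y$. Since $n-2k\ge n/2$, Lemma 7 bounds the probability of this case by
$$(3b)^r(4D)^{v-1}2^{-rJ}.\tag{5}$$

*Case 3: the exit point has $2k\le T(y)<n/2$.* Put $T=T(y)$, and choose $j\ge1$ with $T_j\le T<T_{j+1}$. The whole of round $j$ comes after the exit.

We first show that survival forces $y$ into the set $\mathcal E$ of Lemma 8. Only condition (ii) needs proof. Write $\beta-\sigma(y)=T\mu$. For each facet of $P$, choose affinely independent vertices $a_1,\dots,a_r$ on it, and let
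$$\ell(x)=\pm\det(a_2-a_1,\dots,a_r-a_1,x-a_1),$$
with the sign chosen so that $\ell\ge0$ on $P$. On $A$, this function takes integer values of absolute value at most $H$.

Let $u\in\mathcal U$ refine $\ell$. It occurs at least $T_j/(4D)\ge T/(8D)$ times in round $j$. If $Z$ survives, none of the intermediate stocks is flat, so each of these occurrences removes a row with $\ell\ge1$. The rows removed after the exit form a sub-multiset of some $z\in Z-y$. For that $z$,
$$T\ell(\mu)=\sum_a z(a)\ell(a),$$
and every term of the sum is nonnegative. Therefore $\ell(\mu)\ge1/(8D)$.

Let $g$ be the average of the vertices of $P$, and put $\epsilon=1/(8DH)$. Then $\ell(\mu)\ge\epsilon\,\ell(g)$ for every facet, so $(\mu-\epsilon g)/(1-\epsilon)\in P$. It follows that $\mu=\sum_{a\in V}\theta(a)\,a$, with $|\theta|=1$ and every $\theta(a)\ge\epsilon/v\ge2\eta$. The point $w=y+T\theta$ verifies (ii).

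Now fix $y\in\mathcal E$ with $2k\le T(y)<n/2$, and define $j$ as above. The event that $y$ is the exit point depends only on rounds $J,\dots,j+1$. By Lemma 7, it has probability at most $(4D/n)^{v-1}$. Condition on any outcome of those rounds in this event. The induction hypothesis, applied to $\omega_j$, bounds the probability of survival by
$$K^{\rho-1}2^{-rj}\le K^{\rho-1}\big(2k/T(y)\big)^r .$$
We sum over $y$ and use Lemma 8. The probability of Case 3 together with survival is at most
$$(4D/n)^{v-1}K^{\rho-1}(2k)^r\sum_{y\in\mathcal E}T(y)^{-r}\ \le\ 2^rv\,(16D/\eta^2)^{v-1}K^{\rho-1}2^{-rJ}.\tag{6}$$

Since $v\le\alpha$, the sum of (4), (5) and (6) is at most $K^\rho2^{-rJ}$. ∎

### 3.2 Separation and sufficiency

**Theorem 10.** *For every $r\ge2$ there is a constant $C_r$ with the following property. Let $n,q$ be positive integers and let $\Omega\subseteq\mathbb R^r$ be nonempty and open. If $N$ symmetric max-plus polynomials in $n$ points, each of degree at most $qn$, separate on $\Omega$, then*
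$$N\ \ge\ n^r\exp\!\big(-C_r\,q^{r^2}\log(2q)\big).$$
*In particular, for fixed $r$ and $q$, the least possible $N$ is $\Theta(n^r)$.*

*Proof.* List the affine hyperplanes spanned by points of $A$. Their number $h$ satisfies $2\le h\le\alpha^r$. The support of every flat stock over $A$ lies in one of them. Choose normals $\nu_1,\dots,\nu_h$, scaled so that their $2^h$ subset sums are distinct.

Let $Y$ consist of the sums over subsets of even size, and $Y'$ of the sums over subsets of odd size, each taken $2D$ times. These are distinct multisets of $k=2^hD$ points, and $k$ is a multiple of $2D$. Adding or deleting the index $i$ matches $Y$ with $Y'$, with differences $\pm\nu_i$. The two signs occur equally often because $h\ge2$, so $Y$ and $Y'$ have the same sum. By Lemma 5,
$$M_Z(\epsilon Y)=M_Z(\epsilon Y')\quad\text{for every flat stock }Z\text{ of size }k\text{ and every }\epsilon>0.\tag{7}$$

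We claim that
$$N\ge K^{-\alpha}\big(n/(4k)\big)^r.\tag{8}$$
This is trivial if $n<2k$, since $N\ge1$. Otherwise choose $J\ge0$ with $n/4<T_J\le n/2$. By Lemma 4(b), the polynomials reduce to stocks $Z_1,\dots,Z_N$ of size $T_J$ over $A$.

If (8) fails, then $NK^\alpha2^{-rJ}<1$. By Proposition 9 and a union bound, there is a word $\omega$ for which every $Z_i/\omega$ is flat and has size $k$. By Lemma 4(c), the polynomials reduce to these flat stocks. Let $X_0$ and $p$ be as in (2). For small $\epsilon>0$,
$$(X_0,\,p+\epsilon Y)\qquad\text{and}\qquad(X_0,\,p+\epsilon Y')$$
are distinct multisets of points of $\Omega$. By (7), all $N$ polynomials agree on them. This contradiction proves (8).

Finally, $\alpha=(2q+1)^r$, and $D$, $H$ and $1/\eta$ are all at most $(2q)^{O_r(1)}$. Thus
$$\log K^\alpha=O_r\big(q^{2r}\log(2q)\big),\qquad \log k=O_r\big(q^{r^2}\big).$$
Since $2r\le r^2$, the stated bound follows. The matching upper bound is Theorem 2. ∎

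**Corollary 11.** *Let $\Phi:\mathcal B^m_{\le n}\to\mathbb R^N$ be sufficient for the family of all probability measures on $\mathcal B^m_{\le n}$. Suppose that, on barcodes with exactly $n$ bars, its components are symmetric max-plus polynomials of degree at most $qn$. Then*
$$N\ge n^2\exp\!\big(-C_2\,q^4\log(2q)\big).$$
*If the components have rows in $A_0$, then $N\ge n(n+3)/2$.*

*Proof.* Suppose that $\Phi(\mathscr B)=\Phi(\mathscr B')$ with $\mathscr B\ne\mathscr B'$. Under the point masses at $\mathscr B$ and at $\mathscr B'$, the statistic has the same constant value, but the conditional laws of the barcode differ. This contradicts sufficiency, so $\Phi$ is injective. Apply Theorem 10 and Proposition 6 with $\Omega=\{0<x<md\}$. ∎

Theorem 10 also applies to the max filter banks of Cahill et al. (2022) for permutations of points. A max filter whose template has entries in $\{0,\dots,q\}$ is a polynomial $M_z$ of degree at most $rqn$. So for fixed $r\ge2$ and $q$, an injective bank needs $\Omega(n^r)$ such templates, whereas $2rn$ generic real templates suffice.

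## 4. Smaller families under weaker restrictions

### 4.1 The constant depends on the degree

The constant in Theorem 10 must tend to zero as $q$ grows. To show this, we use the following theorem of Gallager (1963) on low-density parity-check codes. For each $q\ge4$ there is $\gamma>0$ such that, for every large multiple $M$ of $q$, there is a $(3M/q)\times M$ zero-one matrix with $q$ ones per row in which any set of at most $\gamma M$ columns is linearly independent modulo $2$. Such columns are also independent over $\mathbb R$.

**Proposition 12.** *Fix $r\ge2$ and $q\ge4$. As $n\to\infty$, there are $(3/q+o(1))\binom{n+r}{r}$ symmetric max-plus polynomials of degree at most $qn$ that separate on $\mathbb R^r$.*

*Proof.* Let $E(X)\in\mathbb R^M$ be the vector of basic polynomials, padded with fewer than $q$ zeros so that $q$ divides $M$.

Any rearrangement of the rows of a basic monomial decomposes into disjoint cyclic exchanges, each involving distinct row values and hence at most $r+1$ points. The changes in value add up. So the signs of $O(n^{r+1})$ linear forms in $X$ determine which monomials are maximal in every basic polynomial. These signs divide $\mathbb R^{rn}$ into $\exp(O(n\log n))$ cells, and $E$ is linear on each cell. On a pair of cells, $E(X)-E(X')$ consists of $M$ linear forms in $2rn$ variables, which have at most $(M+1)^{2rn}$ zero patterns. Thus the vectors $E(X)-E(X')$ have only $\exp(O(n\log n))$ different supports.

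By a union bound, some set of $O(n\log n)$ coordinates meets each of these supports that has more than $\gamma M$ elements. Take those basic polynomials, together with the $3M/q$ sums of basic polynomials prescribed by the rows of Gallager's matrix. All have degree at most $qn$.

For distinct multisets, $E(X)-E(X')\neq0$ by Theorem 2. The sums detect this vector if its support has at most $\gamma M$ elements, and the chosen coordinates detect it otherwise. ∎

### 4.2 Polynomial degree, or minima

The next result holds for any group permuting $s$ real variables. Barcodes are the case $s=2n$.

**Theorem 13.** *Let $s\ge2$ and let $G\le S_s$ act on $\mathbb R^s$ by permuting coordinates.*

*(a) There are $5s$ invariant max-plus polynomials of degree at most $2s^4$ that separate the $G$-orbits.*

*(b) There is a family of at most $2s+3s\log_2s$ invariant functions that separates the $G$-orbits, in which each function is a finite minimum of max-plus polynomials with degree at most $2s$ and exponents at most $4$.*

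The proof interpolates random values on the barycentric subdivision of the Coxeter complex, in the manner of the extension of Lovász (1983).

*Proof.* Both families contain, for $1\le i\le s$, the sum of the $i$ largest coordinates. These $s$ polynomials determine the sorted vector $x_{(1)}\le\dots\le x_{(s)}$, and hence the gaps $\gamma_i=x_{(i+1)}-x_{(i)}$. We may therefore add any function of the sorted vector to the other members without affecting separation.

*Interpolation.* For $t\ge0$, let $\pi_t(x)$ be the ordered partition of $\{1,\dots,s\}$ obtained by sorting the coordinates and cutting at all gaps larger than $t$. Let $\varphi$ be a $G$-invariant function from ordered partitions to $\{0,\dots,Q\}$ that vanishes on the partition with one block. Define the invariant function
$$L_\varphi(x)=\int_0^\infty\varphi(\pi_t(x))\,dt .$$
For $\tau\in S_s$ and $\iota\in S_{s-1}$, let $C(\tau,\iota)$ be the closed cone on which
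$$x_{\tau(1)}\le\dots\le x_{\tau(s)},\qquad\gamma_{\iota(1)}\ge\dots\ge\gamma_{\iota(s-1)}.$$
Let $\pi^j$ be the partition obtained by cutting the list $\tau(1),\dots,\tau(s)$ after positions $\iota(1),\dots,\iota(j)$. Put $\gamma_{\iota(s)}=0$. On this cone,
$$L_\varphi=\sum_{j=1}^{s-1}\big(\gamma_{\iota(j)}-\gamma_{\iota(j+1)}\big)\varphi(\pi^j)=\sum_{j=1}^{s-1}\gamma_{\iota(j)}\big(\varphi(\pi^j)-\varphi(\pi^{j-1})\big).\tag{9}$$
So $L_\varphi$ is continuous and piecewise linear. Each gap has an integer coefficient in $[-Q,Q]$, and each $x_i$ has an integer coefficient in $[-2Q,2Q]$. The coefficients of the $x_i$ sum to zero.

*Separation.* Choose $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_R)$ with independent uniform values in $\{0,\dots,Q\}^R$ on the orbits of partitions with at least two blocks. Fix a triple $(\tau,\tau',\iota)$, with associated partitions $\pi^j$ and $\pi'^j$. Let $I$ be the set of $j$ for which $\pi^j$ and $\pi'^j$ lie in different orbits.

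Partitions with different $j$ have different numbers of blocks, so the $2|I|$ orbits involved are distinct. An affine subspace of dimension $i$ contains at most $(Q+1)^i$ points of $\{0,\dots,Q\}^R$. Hence the vectors
$$\boldsymbol\varphi(\pi^j)-\boldsymbol\varphi(\pi'^j),\qquad j\in I,\tag{10}$$
are linearly dependent with probability at most
$$\sum_{i=0}^{s-2}(Q+1)^{i-R}<(Q+1)^{s-1-R}.$$
There are at most $s^{3s}$ triples. So if
$$(Q+1)^{R-s+1}\ge s^{3s},\tag{11}$$
we can fix $\boldsymbol\varphi$ such that the vectors (10) are independent for every triple.

Let $x$ and $x'$ have the same sorted vector but lie in different orbits. They have the same gaps, so they lie in cones $C(\tau,\iota)$ and $C(\tau',\iota)$ with a common $\iota$. A point is determined by its sorted vector and by $\pi_0$. Thus $\pi_0(x)$ and $\pi_0(x')$ lie in different orbits. They equal $\pi^j$ and $\pi'^j$ for the last $j$ with $\gamma_{\iota(j)}>0$. This $j$ belongs to $I$, and $\gamma_{\iota(j)}-\gamma_{\iota(j+1)}>0$. By (9) and the independence of (10), some $L_{\varphi_i}$ distinguishes $x$ from $x'$.

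*Proof of (b).* Take $Q=1$ and $R=s-1+\lceil3s\log_2s\rceil$, which satisfy (11). The linear pieces of $L_\varphi+2\sum_ix_i$ are monomials of degree $2s$ with exponents in $\{0,\dots,4\}$. A continuous piecewise linear function on $\mathbb R^s$ is a finite minimum of maxima of its own linear pieces (Ovchinnikov, 2002). This proves (b).

*Proof of (a).* Take $Q=s-1$ and $R=4s$, which satisfy (11). Replace each $L_\varphi$ by
$$F=L_\varphi+Q\sum_{i<j}|\gamma_i-\gamma_j|+2Qs\sum_{i<j}|x_i-x_j|+2Qs^2\sum_ix_i .$$
The added terms depend only on the sorted vector, and $F$ is linear on each cone $C(\tau,\iota)$. To prove that $F$ is convex, it suffices to check each wall between two cones.

- Across a wall $\gamma_i=\gamma_j$, the linear pieces of $L_\varphi$ differ by $c(\gamma_i-\gamma_j)$ with $|c|\le2Q$. The term $Q|\gamma_i-\gamma_j|$ restores convexity.
- In the first two terms of $F$ together, each gap has a coefficient of absolute value at most $Q(s-1)$, and each coordinate at most $2Q(s-1)$. Across a wall $x_i=x_j$, their linear pieces therefore differ by $c(x_i-x_j)$ with $|c|\le4Qs$. The term $2Qs|x_i-x_j|$ restores convexity.

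So $F$ is the maximum of its linear pieces. In the first three terms, each coordinate has an integer coefficient of absolute value at most
$$2Q(s-1)+2Qs(s-1)\le2Qs^2,$$
and these coefficients sum to zero. Every linear piece of $F$ is thus a monomial with nonnegative exponents and degree $2Qs^3\le2s^4$. ∎

For barcodes, part (a) gives $10n$ polynomials of degree at most $32n^4$. Part (b) gives $O(n\log n)$ functions whose linear pieces have degree at most $4n$. By Theorem 10, max-plus polynomials of that same degree must number $\Omega(n^2)$.

## 5. Discussion

For max-plus polynomials of linear degree, the dimension of the tropical sufficient statistic of Monod et al. (2017) can be improved by a constant factor and no more. With its own three rows, it cannot be improved at all. Theorem 13 locates the cause in the combination of low degree and convexity: relaxing either one reduces the count to linear or nearly linear.

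The colliding barcodes in our proofs are special. Outside a Lebesgue null set, a barcode is determined by its three multisets of births, lengths and deaths, and these can be read from at most $3n$ of the $E_{i,j}$. Corollary 11 therefore concerns sufficiency for all probability measures. It gives no quadratic bound for models in which the endpoints have a joint density.

The transition between the two regimes remains open. For fixed $\epsilon>0$, Theorem 10 shows that separating barcodes with $n^{2-\epsilon}$ polynomials requires degree at least $n(\log n)^{1/4-o(1)}$, while Theorem 13 reaches linear size in degree $O(n^4)$. We do not know whether degree $n^{1+o(1)}$ allows a saving of a fixed power of $n$. The constant in Theorem 10 is very small, and we have not tried to optimize it. Finally, the families in Theorem 13 are random and are specified by exponentially large tables, so Kubo's request for explicit small families is not answered here.
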